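# Overlap Bounds for Irrelevance-Based Explanations, Independent of Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence-based (IB) explanations are not mutually exclusive, and their probabilities can sum to far more than the probability of the evidence. We prove an inequality that controls this overlap in every discrete belief network. It implies that any set of IB explanations, each with at most $w$ uncertain nodes and posterior probability at least $p$, contains at most $2e^{w+\sqrt{2w\ln(1/\varepsilon)}}/p$ members that cover all but an $\varepsilon$ fraction of its mass. The base $e$ is optimal, and the bound involves neither the size of the network nor the probability of the evidence. We select these members in one pass over the candidates, extend the method to $\delta$-IB explanations at a further cost exponential in $w$, and obtain the optimal base, 4, for sparsifying DNF formulas by deleting terms.

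## 1 INTRODUCTION

Diagnosis and story understanding are often treated as a search for probable explanations of the evidence in a belief network ([Pearl, 1988], [Charniak and Shimony, 1990]). To keep irrelevant variables out of an explanation, [Shimony, 1991] uses *independence-based* (IB) partial assignments, and gives a best-first algorithm that lists them by decreasing probability. [Santos and Shimony, 1994] use such lists to approximate posterior probabilities.

Partial explanations, however, overlap. At most $1/p$ complete assignments have posterior probability $p$ or more, but the number of such IB explanations has no bound in terms of $p$. It is therefore unclear how many of them are needed. It is also unclear when one may stop, since each remaining explanation may add almost nothing to those already found, while together they add a great deal.

We answer both questions in terms of the number $w$ of uncertain nodes in an explanation. Suppose that each of a set of IB assignments lies within some event, except for a fraction $\gamma\le e^{-w}$ of its probability. We show that their union then exceeds the event by probability at most
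$$\gamma\left(\frac{e\ln(1/\gamma)}{w}\right)^w,$$
however many assignments there are. This bound is optimal to within a factor $e\sqrt w$, and it yields the covering bound stated in the abstract. Both results fail for unrestricted partial assignments, even those that assign a single node.

The next two subsections give the definitions and review earlier work. Section 2 treats IB assignments, and section 3 treats $\delta$-IB assignments.

### 1.1 IRRELEVANCE-BASED ASSIGNMENTS

A network has nodes $1,\dots,n$ with finite domains, numbered so that parents precede children. A *world* $x$ assigns every node, and has probability $P(x)=\prod_v p_v(x_v|x)$, where the table $p_v$ depends only on the parents of $v$. Tables may contain zeros.

We identify a partial assignment $A$ with the event that it holds, and consider only assignments of positive probability. We write $v\in A$ if $A$ assigns $v$, and $A_v$ for the value. An *explanation* of the evidence $\mathcal E$ is an assignment that extends $\mathcal E$. The *mass* of a set of assignments is the probability of their union.

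For a partial assignment $y$, let $l_v(a|y)$ and $u_v(a|y)$ be the minimum and maximum of $p_v(a|\cdot)$ over all parent values consistent with $y$. For $v\in A$, put $l_v(A)=l_v(A_v|A)$ and $u_v(A)=u_v(A_v|A)$.

**Definition 1** *An assignment $A$ is* IB *if $l_v(A)=u_v(A)$ for every $v\in A$. The common value is denoted $\pi_v(A)$. It is* $\delta$-IB *if $l_v(A)\ge(1-\delta)u_v(A)$ for every $v\in A$.*

These are the local conditions of [Shimony, 1991], read directly from the tables.

**Definition 2** *A node $v\in A$ is* uncertain *in $A$ if $l_v(A)<1$. The* length *of $A$ is its number of uncertain nodes.*

Thus deterministic steps in an explanation do not count toward its length.

Let $P^A$ be the distribution obtained by *clamping* $A$, that is, by replacing the table of each $v\in A$ with one that always yields $A_v$. Every world $x$ that extends $A$ satisfies
$$P(x)=P^A(x)\prod_{v\in A}p_v(A_v|x).\tag{1}$$
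For an IB assignment the product is constant, so
$$P(A)=\prod_{v\in A}\pi_v(A),\qquad P(\,\cdot\,|A)=P^A.\tag{2}$$
The first identity is theorem 2 of [Shimony, 1991].

### 1.2 ENUMERATION AND SPARSIFICATION

Search methods for belief updating accumulate probable assignments and bound the mass not yet accounted for ([Poole, 1993], [Santos and Shimony, 1994]). Their success is usually attributed to skewed tables [Druzdzel, 1994]. IB assignments are accumulated by random simulation in [Santos et al., 1996].

The results closest to ours concern independent fair bits. There, every partial assignment is IB, and a set of assignments of length at most $w$ is a DNF formula of width $w$. [Gopalan et al., 2013] approximate such a formula to error $\varepsilon$, from above and below, with $(w\log(1/\varepsilon))^{O(w)}$ terms. Following [Lovett and Zhang, 2019], [Lovett et al., 2020] show that $(2+\log(1/\varepsilon)/w)^{O(w)}$ of the original terms suffice from below, and prove the same bound for decision lists.

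That proof uses random restrictions and hypercontractivity, which are not available for general belief networks. Our argument uses neither. It allows dependent nodes and arbitrarily small table entries, gives relative error, and determines the base of the exponential.

Several ingredients have precedents. For monotone events on independent bits, our comparison of two processes reduces to the inequality $P_{p^\theta}(F)\ge P_p(F)^\theta$ for increasing $F$ and $\theta\le1$ [Grimmett, 1999, theorem 2.38]. The induction is in the style of [Talagrand, 1995], and the summation over disjoint events is as in the set-pair inequality of [Tuza, 1987]. Greedy selection, and its use to prove a maximal inequality, follow [Córdoba and Fefferman, 1975].

## 2 IB COVERING ALGORITHM

We first describe the algorithm and state its guarantees. We then prove the inequality behind them, show that they are nearly optimal, and derive two further consequences.

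### 2.1 ALGORITHM MODIFICATIONS

Fix an integer $w\ge1$ and a real $t\ge w$, and put
$$\gamma=e^{-t},\qquad \Lambda=(et/w)^w .$$
To reach a target error $\varepsilon\in(0,1)$, take $L=\ln(1/\varepsilon)$ and $t=w+\sqrt{2wL}+L$. With $s=\sqrt{2L/w}$ we have $t/w=1+s+s^2/2\le e^s$. Hence
$$\Lambda\le e^{w+\sqrt{2wL}},\qquad \gamma\Lambda\le e^{-L}=\varepsilon.\tag{3}$$
We also have $\Lambda\le(2e(1+L/w))^w$, which is better for very small $\varepsilon$.

**Theorem 1** *Let $Q$ be any event. Let $\mathcal A$ be any set of IB assignments of length at most $w$, each with $P(Q|A)\ge1-\gamma$. If $V$ is the union of $Q$ and the members of $\mathcal A$, then*
$$P(V\setminus Q)\le\gamma\Lambda\,P(V).$$

When $Q$ is the union of the explanations found so far, this is a stopping rule.

The theorem also limits the selective use of facts. Explanations are often judged by how nearly certain they make a conclusion ([Ribeiro et al., 2018], [Wang et al., 2021]). Suppose that someone sees the whole world, and then chooses which true IB assignment of length at most $w$ to report. The probability that $Q$ is false, and that the report $A$ nevertheless has $P(Q|A)\ge1-\gamma$, is at most $\gamma\Lambda$.

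We modify the enumeration by passing its output through a *filter*. The filter maintains the union $K$ of the assignments kept so far, initially empty. For each candidate $A$ it proceeds as follows:

1. Evaluate the *novelty* $\nu=P(A\setminus K)/P(A)$.
2. Keep $A$ if $\nu>\gamma$, and discard it if $\nu\le\gamma/2$. In between, either action is allowed.

For example, take a leaky OR node that is observed true, with $n$ fair coins as parents. Setting any one parent true gives an IB explanation, and these $n$ explanations are equally probable. After $k$ of them are kept, the others have novelty $2^{-k}$. The filter thus keeps $O(t)$ of them, whatever the value of $n$.

**Theorem 2** *Let the candidates be IB assignments of length at most $w$, in any order, with union $V$. The set $\mathcal K$ kept by the filter, with union $K$, satisfies*
$$P(K)\ge(1-\gamma\Lambda)P(V),\qquad\sum_{A\in\mathcal K}P(A)\le2\Lambda P(K).$$
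*If every candidate is an explanation of $\mathcal E$ with $P(A|\mathcal E)\ge p$, then $|\mathcal K|\le2\Lambda/p$.*

Step 1 requires no exact inference. By (2), $\nu$ is the probability that a forward simulation with $A$ clamped falls outside $K$. For the $i$-th candidate, run $\lceil32\gamma^{-1}\ln(2i^2/\beta)\rceil$ simulations, and keep it if more than a fraction $3\gamma/4$ of them fall outside $K$. By the Chernoff bound, this violates step 2 with probability at most $\beta/(2i^2)$. All decisions are therefore valid with probability at least $1-\beta$.

The kept set also supports sampling, by the method of [Karp et al., 1989]. Choose $A\in\mathcal K$ with probability proportional to $P(A)$, simulate $P^A$, and accept if $A$ is the first kept assignment that holds. This samples $P(\cdot|K)$ in at most $2\Lambda$ trials on average. If the candidates are explanations that cover $1-\eta$ of the posterior, the result is within $\eta+\gamma\Lambda$ of the posterior in total variation.

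The filter must still see every candidate. Theorem 2 bounds what has to be retained, and does not bound the time needed to enumerate the candidates.

### 2.2 FORMAL ANALYSIS OF THE ALGORITHM

Fix $\theta\in(0,1]$, and define
$$g(s)=1-(1-s)^\theta,\qquad c(A)=\prod_{v\in A}\frac{g(l_v(A))}{u_v(A)^\theta}.$$
On $[0,1]$, the function $g$ is increasing and convex, with $\theta s\le g(s)\le s$. Since $g(0)=0$, it is also superadditive.

**Theorem 3** *(The overlap inequality.) Let $A_1,\dots,A_m$ be any partial assignments, with union $V$. Let $f_i$ be the probability that $A_i$ is the first of them that holds. Then*
$$\sum_{i=1}^m c(A_i)f_i^{\,\theta}\le g(P(V))\le P(V).$$

The first inequality is an equality when the $A_i$ assign distinct single roots, because the sum then telescopes. For the proof, we construct a random *partial* world in which each summand is at most the probability of a separate event.

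**Definition 3** *The* erased world *$Y$ is generated in the order $1,\dots,n$. Given the earlier outcomes $y$, node $v$ takes each value $a$ with probability $g(l_v(a|y))$. With the remaining probability it is left unassigned, written $Y_v=\bot$.*

This is well defined, since $\sum_ag(l_v(a|y))\le\sum_al_v(a|y)\le1$. An assignment $A$ *holds* in $Y$ if $Y_v=A_v$ for every $v\in A$.

**Theorem 4** *Fix an assignment $A$ and a set $\mathcal B$ of assignments. Call a world, erased or not,* good *if $A$ holds in it and no member of $\mathcal B$ does. Then*
$$\Pr(Y\text{ is good})\ge c(A)\,P(\text{the world is good})^\theta .$$

Proof: We begin with an inequality for one node. For a probability vector $(p_a)$ and numbers $z_a\in[0,1]$,
$$\Big(\sum_ap_az_a^{1/\theta}\Big)^\theta\le1-\sum_ag(p_a)(1-z_a).\tag{4}$$
The left side is convex in $z$, being a weighted $\ell^{1/\theta}$ seminorm, and the right side is affine. It thus suffices to check $z_a\in\{0,1\}$. If $Z=\{a:z_a=0\}$, the inequality becomes $g(\sum_{a\in Z}p_a)\ge\sum_{a\in Z}g(p_a)$, which is superadditivity.

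Now let $x$ assign the nodes $1,\dots,k$, and let $y$ be obtained from $x$ by replacing some values with $\bot$. Define:

- $F_k(x,y)$ is the probability of a good result when the network is run forward from $x$, and the first $k$ values are afterwards replaced by $y$.
- $G_k(y)$ is the probability of a good result when the process of definition 3 is run forward from $y$.
- $c_k$ is the product of the factors of $c(A)$ that belong to nodes $v>k$.

We show by downward induction on $k$ that, for all such $x$ and $y$,
$$G_k(y)\ge c_kF_k(x,y)^\theta.\tag{5}$$
For $k=n$, both sides are the indicator that $y$ is good. The case $k=0$ is the theorem.

Assume (5) for $k=v$, and let $x,y$ cover the nodes before $v$. We may assume that $y$ carries the values of $A$ at all nodes of $A$ before $v$, since otherwise $F_{v-1}(x,y)=0$. Put $p_a=p_v(a|x)$ and $r_a=F_v(xa,ya)$, so that
$$F_{v-1}(x,y)=\sum_ap_ar_a.$$

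Suppose that $v\in A$, and let $a=A_v$. Only the term for $a$ can be nonzero. Both $x$ and $y$ carry the values that $A$ gives to parents of $v$, so $p_a\le u_v(A)$ and $l_v(a|y)\ge l_v(A)$. Therefore
$$G_{v-1}(y)\ge g(l_v(A))\,c_vr_a^\theta\ge c_{v-1}(p_ar_a)^\theta .$$

Suppose that $v\notin A$, so that $c_{v-1}=c_v$. Erasing $v$ from a good result leaves it good. Hence $F_v(xa,y\bot)\ge r_a$ for every $a$. The induction hypothesis applies to each of the pairs $(xa,y\bot)$. With $R=\max_ar_a$, it gives
$$G_v(y\bot)\ge c_vR^\theta,\qquad G_v(ya)\ge c_vr_a^\theta .$$
If $R=0$ there is nothing to prove. Otherwise, we use $l_v(a|y)\le p_a$, and then (4) with $z_a=(r_a/R)^\theta$:
$$\begin{aligned}
G_{v-1}(y)&\ge c_v\Big[R^\theta-\sum_ag(l_v(a|y))(R^\theta-r_a^\theta)\Big]\\
&\ge c_v\Big[R^\theta-\sum_ag(p_a)(R^\theta-r_a^\theta)\Big]\\
&\ge c_v\Big(\sum_ap_ar_a\Big)^\theta .
\end{aligned}$$
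This completes the induction. Q.E.D.

Proof of theorem 3: By theorem 4, $A_i$ is the first assignment to hold in $Y$ with probability at least $c(A_i)f_i^\theta$. By the same theorem with $A$ empty, none of them holds in $Y$ with probability at least $(1-P(V))^\theta$. These $m+1$ events are disjoint, so the bounds sum to at most 1. Q.E.D.

We now specialize to $\theta=w/t$, for which $\theta^w\gamma^\theta=1/\Lambda$. Let $A$ be IB, of length at most $w$. A node with $\pi_v(A)=1$ contributes 1 to $c(A)$. Any other node contributes at least $\theta\pi_v(A)^{1-\theta}$. By (2),
$$c(A)\ge\theta^wP(A)^{1-\theta}.\tag{6}$$

Call a member $A_i$ of a list *shadowed* if it is IB, has length at most $w$, and has $f_i\le\gamma P(A_i)$. For such a member, (6) gives $c(A_i)f_i^\theta\ge f_i/(\gamma\Lambda)$. Theorem 3 therefore implies
$$\sum_{i\text{ shadowed}}f_i\le\gamma\Lambda\,P(V).\tag{7}$$

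Proof of theorem 1: List the worlds of positive probability in $Q$, as complete assignments, and then the members of $\mathcal A$. Each member of $\mathcal A$ has $f_i\le P(A_i\setminus Q)\le\gamma P(A_i)$, and so is shadowed. Their values $f_i$ sum to $P(V\setminus Q)$. Apply (7). Q.E.D.

Proof of theorem 2: The union $K$ only grows, so at the end every discarded $A$ has $P(K|A)\ge1-\gamma$. Theorem 1 with $Q=K$ gives the first claim.

Next, list the kept assignments in the order in which they were kept. Each has $f_i>\gamma P(A_i)/2$, so by (6),
$$c(A_i)f_i^\theta\ge\theta^w(\gamma/2)^\theta P(A_i)\ge\frac{P(A_i)}{2\Lambda}.$$
Theorem 3 gives the second claim. The last follows from $P(A)\ge pP(\mathcal E)\ge pP(K)$. Q.E.D.

When the table entries are known, the exact weights $c(A)$ give more than (6). For fair bits, we obtain the following form of the theorem of [Lovett et al., 2020]. It applies to both DNF formulas and decision lists.

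**Theorem 5** *Consider a list of assignments, each to at most $w$ of a set of independent fair bits, and let $2^{-w}\le\varepsilon<1$. There is a sublist of at most*
$$4^{\,w+2\sqrt{w\log_2(1/\varepsilon)}}$$
*members such that deleting the others changes the first member that holds with probability at most $\varepsilon$.*

Proof: Put $b=\log_2(1/\varepsilon)$, $s=\frac12\sqrt{b/w}\le\frac12$, and $\theta=1-s$. Each assigned bit contributes $2^\theta-1$ to $c(A)$, so theorem 3 gives $\sum_if_i^\theta\le(2^\theta-1)^{-w}$.

The function $s\mapsto-\log_2(2^{1-s}-1)$ has value 0 and derivative 2 at $s=0$. Its second derivative, $2^{1-s}\ln2/(2^{1-s}-1)^2$, is below 6 on $[0,\frac12]$. The function is thus at most $2s+3s^2$.

Keep the members with $f_i\ge\tau=2^{-2w-4\sqrt{wb}}$. There are at most $1/\tau$ of them, and the others satisfy
$$\sum_{f_i<\tau}f_i\le\tau^s\,2^{(2s+3s^2)w}=2^{-2b+3b/4}\le\varepsilon .$$
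Q.E.D.

### 2.3 OPTIMALITY OF THE BOUNDS

The IB condition cannot simply be dropped. Let a root $r$ take the value 0 with probability $1/2$, and each of the values $1,\dots,n$ with probability $1/(2n)$. Let its child $v_i$ be true exactly when $r\in\{0,i\}$, and let $A_i$ set only $v_i$ true. Each $A_i$ gives the event $Q=\{r=0\}$ probability $n/(n+1)$, yet $P(V\setminus Q)=1/2$. Each $A_i$ has probability above $1/2$, yet $n/2$ of them are needed to cover mass $3/4$.

The next theorem shows that the dependence on $w$ is essentially optimal.

**Theorem 6**

*(a) For all $t\ge w\ge1$, there are instances of theorem 1 with $P(V\setminus Q)$ arbitrarily close to $\gamma t^w/w!$, which is at least $\gamma\Lambda/(e\sqrt w)$.*

*(b) As $w\to\infty$, there are events $Q$ and sets of IB assignments of length at most $w$ with $P(Q|A)\ge1-e^{-(1-o(1))w}$ for every member, and $P(V\setminus Q)\to1$.*

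*(c) For $w\ge2$, there are networks and evidence covered by IB explanations of length $w$ and equal posterior probability $p$, in which covering half of the posterior takes at least $e^{w-O(\sqrt w\ln w)}/p$ IB explanations. With fair roots, the number required can be $4^{w-O(\sqrt w\ln w)}$.*

Proof: Take $n$ independent roots, each true with probability $\rho$, and let $N$ count the true ones. In (a) and (b), let $Q=\{N>w\}$.

(a) Choose $\rho$ with $(1-\rho)^{n-w}=\gamma$, and use all assignments that set exactly $w$ roots true. Each has $P(Q|A)=1-\gamma$. As $n\to\infty$ we have $n\rho\to t$, so
$$P(V\setminus Q)=\binom nw\rho^w\gamma\longrightarrow\gamma t^w/w! .$$
Finally, $w!\le e\sqrt w\,(w/e)^w$.

(b) Put $\mu=w-w^{2/3}$, $\rho=\mu/n$, and $d=\lceil2w^{2/3}\rceil$. Use all assignments that set between $w-d$ and $w$ roots true. Given one of them, $Q$ fails only if at most $d$ other roots are true. For large $n$, the Poisson limit bounds this probability by $2e^{-\mu}(1+\mu)^d=e^{-(1-o(1))w}$. On the other hand, $V\setminus Q$ contains the event $|N-\mu|\le w^{2/3}$. By Chebyshev's inequality, that event has probability at least $1-w^{-1/3}$.

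(c) Let $n\ge2w$ and $\rho=w/n$. The evidence is a deterministic child stating that $N\ge w$. An IB explanation must set at least $w$ roots true. We may assume that it assigns just $w$ of them, since this only enlarges the event. These explanations have $p\ge(w/n)^w$.

The median of $N$ is $w$, so $P(\mathcal E)\ge1/2$. With $d=\lfloor3\sqrt w\rfloor$, Chebyshev's inequality gives $P(N>w+d\,|\,\mathcal E)\le2/9$. Given $N=j$, a fixed explanation holds with probability $\binom jw/\binom nw$. If $m$ explanations cover half of the posterior, then
$$\frac12\le\frac29+m\binom{w+d}{w}\Big/\binom nw,\qquad\text{so}\qquad m\ge\frac{\binom nw}{4(w+1)^d}.$$
As $n\to\infty$, $\binom nw(w/n)^w$ tends to $w^w/w!\ge e^w/(e\sqrt w)$, which gives the first bound. Taking $n=2w$ gives the second. Q.E.D.

### 2.4 RANDOM SIMULATION AND IMPROBABLE EVENTS

Explanations can also be collected from sampled worlds, without enumerating the candidates. Overlap does not prevent this method from converging.

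**Theorem 7** *Fix a list of IB explanations that covers $\mathcal E$. Let $\eta$ be the posterior probability that the first one to hold has length above $w$ or posterior probability below $p$. Draw $m$ independent worlds from $P(\cdot|\mathcal E)$, and record the first explanation that holds in each. The expected posterior mass left uncovered is at most $\eta+\gamma\Lambda+e^{-m\gamma p}$.*

Proof: Put $f_i'=f_i/P(\mathcal E)$. The expected uncovered mass is at most $\sum_if_i'(1-f_i')^m$. Long or improbable explanations contribute at most $\eta$. Shadowed ones contribute at most $\gamma\Lambda$, by (7). All others have $f_i'>\gamma p$, and contribute at most $e^{-m\gamma p}$. Q.E.D.

The list need not be stored. Order the maximal IB hypercubes of each node, and list the complete runs of Shimony's backward expansion lexicographically. The first explanation that holds in a world is then found by always choosing the first hypercube that holds there. Drawing the worlds by rejection does cost $1/P(\mathcal E)$ simulations each, on average.

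Theorem 1 concerns assignments that make an event nearly certain. Our last result on IB assignments shows that short ones can seldom make a sufficiently improbable event even plausible. For independent variables, related estimates follow from the Hoeffding decomposition [Bourgain, 1980].

**Theorem 8** *Let $h\ge0$ be a function of the world, and let $\lambda>0$. Let $V$ be the union of all IB assignments of length at most $w$ with $\mathbb E[h|A]\ge\lambda$. For every integer $m\ge1$,*
$$P(V)\le2(e^4m)^w\,\mathbb E\big[(h/\lambda)^{1+1/m}\big].$$
*In particular, if $h$ is the indicator of $Q$, $\lambda<1$, and $m=\lceil\ln(1/\lambda)/w\rceil$, then $P(V)\le2(e^5m)^wP(Q)/\lambda$.*

Proof: Filter these assignments with $t=3w$, keeping one exactly when its novelty exceeds $\gamma=e^{-3w}$. Here $\gamma\Lambda=(3/e^2)^w<1/2$. Let $N$ count the kept assignments that hold, and put $S=\mathbb EN$. By theorem 2, $P(V)\le2P(K)\le2S$.

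We claim that every IB assignment $B$ of length at most $jw$, for an integer $j\ge1$, satisfies
$$\mathbb E[N|B]\le(e^4j)^w.\tag{8}$$
If $A$ is IB and compatible with $B$, their conjunction is IB, and their shared nodes have the same $\pi_v$. Thus $P(A|B)$ is the product of $\pi_v(A)$ over the nodes of $A$ outside $B$.

Group the kept assignments compatible with $B$ according to the restriction $J$ of $B$ to their shared uncertain nodes. There are at most $\sum_{i\le w}\binom{jw}{i}\le(ej)^w$ groups. Each $A$ in the group of $J$ is still IB when $J$ is clamped, and (2) gives
$$P^J(A)=P(A|B),\qquad P^J(\cdot|A)=P(\cdot|A).$$
Let $D_A$ be the part of $A$ outside the assignments kept before it. These events are disjoint, and $P(D_A|A)>\gamma$. Summing over one group,
$$\gamma\sum_AP(A|B)\le\sum_AP^J(D_A)\le1 .$$
Summing over the groups proves (8).

Now expand $N^j$ as a sum over $j$-tuples of kept assignments, and apply (8) to the conjunction of each compatible tuple. This gives $\mathbb EN^{j+1}\le(e^4j)^w\,\mathbb EN^j$, and so $\mathbb EN^{m+1}\le(e^4m)^{wm}S$. By Hölder's inequality,
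$$\lambda S\le\mathbb E[hN]\le\big(\mathbb Eh^{1+1/m}\big)^{\frac m{m+1}}\big((e^4m)^{wm}S\big)^{\frac1{m+1}} .$$
Solving for $S$ gives the first claim. The second follows from $\lambda^{-1/m}\le e^w$. Q.E.D.

## 3 δ-IB COVERING ALGORITHM

For $\delta$-IB assignments, (2) no longer holds. [Shimony, 1991] notes that their probabilities appear hard to compute, and ranks them by the upper bound
$$u(A)=\prod_{v\in A}u_v(A)\ge P(A).$$
The filter can use the same bound. We redefine novelty as $P(A\setminus K)/u(A)$. By (1), this is the mean under $P^A$ of
$$\mathbf 1[x\notin K]\prod_{v\in A}\frac{p_v(A_v|x)}{u_v(A)}.$$
This variable lies in $[0,1]$. Likelihood weighting [Shachter and Peot, 1989] therefore implements the filter with the same number of simulations as before, and $P(A)$ is never computed.

**Theorem 9** *Let $0\le\delta<1$. With the redefined novelty, theorems 1 and 2 hold for $\delta$-IB assignments, provided that $\Lambda$ is replaced by $\Lambda_\delta=(1-\delta)^{-w}\Lambda$.*

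Proof: Theorem 3 applies to arbitrary assignments. Take $\theta=w/t$. An uncertain node of $A$ contributes at least $\theta(1-\delta)u_v(A)^{1-\theta}$ to $c(A)$, and any other node contributes 1. In place of (6), we get
$$c(A)\ge(\theta(1-\delta))^wu(A)^{1-\theta}.$$

Consequently, $f_i\le\gamma u(A_i)$ implies $c(A_i)f_i^\theta\ge f_i/(\gamma\Lambda_\delta)$. The proof of theorem 1 thus works whenever $P(A\setminus Q)\le\gamma u(A)$ for every $A\in\mathcal A$. This condition follows from the hypothesis of theorem 1. With $Q=K$, it also holds for every discarded candidate.

A kept candidate has $f_i>\gamma u(A_i)/2$, and so $c(A_i)f_i^\theta\ge u(A_i)/(2\Lambda_\delta)$. Theorem 3 and $P(A)\le u(A)$ give the remaining claims. Q.E.D.

To reach error $\varepsilon$, use $L=\ln(1/\varepsilon)+w\ln\frac1{1-\delta}$ in the choice of $t$. For fixed $\varepsilon$, this gives $\Lambda_\delta\le C_\delta^{\,w+o(w)}$, where $C_\delta$ is finite for every $\delta<1$ and tends to $e$ as $\delta\to0$.

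## 4 FUTURE WORK

The filter acts on finished explanations. It would be useful to know for which networks a similar test can prune unfinished agenda items, and so reduce the time of the search as well as its output.

Two quantitative questions also remain. Theorems 1 and 6(a) differ by a factor of order $\sqrt w$, and we have not shown that the dependence on $\delta$ in theorem 9 is optimal.

## 5 SUMMARY

We bounded the overlap of partial assignments by comparing a belief network with a process that leaves some of its nodes unassigned. For IB assignments, the resulting bounds depend on the number $w$ of uncertain nodes in an assignment, and not on the size or topology of the network.

In the worst case, $e^{-w}$ is the scale below which individually small contributions must also be small in total. This gives a one-pass filter that, for fixed error, retains at most $e^{w+O(\sqrt w)}/p$ of any set of IB explanations with length at most $w$ and posterior probability at least $p$. The base $e$ is optimal, as is the corresponding base 4 for DNF formulas. The filter extends to $\delta$-IB assignments for every $\delta<1$, with a larger base, and does not need their exact probabilities.
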